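# Optimal Transformations From a Single Loop: Convergence of ACE in Function Space

Claude

*Autonomous unpublished manuscript*

The ACE algorithm seeks functions $\theta(Y),\phi_1(X_1),\ldots,\phi_p(X_p)$ that minimize $E[\theta(Y)-\sum_j\phi_j(X_j)]^2/\mathrm{var}[\theta(Y)]$. Breiman and Friedman proved that it converges when a complete additive regression is nested inside every update of $\theta$. They left open whether the faster single-loop version, which makes one pass over the predictors per update, converges, and when its limit is optimal. We prove that it converges geometrically, under assumptions weaker than theirs. Their condition on the starting function does not make the limit optimal. It does so with probability one after an arbitrarily small random damping, for which we also find the necessary and sufficient condition. Without damping, the limit is optimal for an open dense set of joint densities.

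KEY WORDS: ACE; Backfitting; Maximal correlation; Stable manifolds.

## 1. INTRODUCTION

Let $Y$ be a response and $X_1,\ldots,X_p$ predictors, each real-valued or categorical. Write $H_Y$ and $H_j$ for the spaces of mean-zero square-integrable functions of $Y$ and of $X_j$, and $H_X$ for the closure of $H_1+\cdots+H_p$. Let $P_Y,P_j,P_X$ be the orthogonal projections onto these spaces. A transformation is *optimal* if it minimizes

$$e^2=\|\theta-\psi\|^2,\qquad \psi=\sum_j\phi_j,\qquad \|\theta\|=1.$$

Let $U=P_YP_X$ on $H_Y$ and $\bar\lambda=\|U\|$. Write $\mathcal E_\lambda=\ker(U-\lambda)$ and $\mathcal E=\mathcal E_{\bar\lambda}$. The minimizing pairs are $(\theta,P_X\theta)$ with $\theta$ a unit vector of $\mathcal E$.

The main theorem of Breiman and Friedman (1985, Theorems 5.4 and 5.5; hereafter BF) concerns the double-loop ACE algorithm. It assumes that the conditional expectation operators between distinct variables are compact and that the variables satisfy no exact additive relation. It concludes that the iterates converge to an optimal transformation whenever the starting function $\theta_0$ is not orthogonal to $\mathcal E$. Each outer step requires $P_X\theta$, which is itself the limit of an infinite inner loop.

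At the end of their Section 5.4, BF describe a single-loop algorithm that ran at least twice as fast on data. They gave it up because they could not settle whether it converges, what conditions make its limit optimal, or whether the limit is "almost always" optimal. We obtain four results on these questions.

1. The single loop converges geometrically to an eigenfunction of $U$, with an explicit rate. Additive relations are allowed and compactness is weakened (Theorem 5.1).
2. The condition $\theta_0\not\perp\mathcal E$ does not make the limit optimal, even for the usual start $Y/\|Y\|$ in a $3\times2\times2$ table (Section 3).
3. If the update of $\theta$ is damped by independent random amounts, however small and however fast they decay, the limiting eigenvalue is almost surely a constant, which we identify. The condition $\theta_0\not\perp\mathcal E$ is then sufficient for optimality, and a strictly weaker one is necessary and sufficient (Theorem 5.2).
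4. Suppose that $Y$ and two predictors are continuous. From any given start, the unmodified single loop reaches the optimum for an open dense set of square-integrable joint densities. For a generic density it does so from almost every start (Theorem 5.3).

Sections 2–4 describe the algorithm, give examples, and discuss the scope of the results. Section 5 has the theorems and their proofs. Two general lemmas are proved in the Appendix.

Several lines of earlier work are related. Buja (1990) studied the connections between ACE, alternating least squares, and canonical analysis. Koyak (1990) and Burman (1991) treated estimation of the optimal transformations by sieves. The closest algorithmic results concern inexact alternating least squares in finite-dimensional canonical correlation analysis. Ma, Lu, and Foster (2015) proved local convergence with one inner gradient step. Wang et al. (2016) and Fu et al. (2016) proved convergence to the global optimum when the inner problems are solved accurately enough. Here the inner work is one sweep, however inaccurate.

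There is also a general theory of saddle avoidance (Lee et al. 2019; Muşat and Boumal 2025, 2026). It randomizes the whole starting point in a finite-dimensional space, and it needs the iteration to pull null sets back to null sets. ACE starts from $\phi_j=0$, its Jacobian can be singular everywhere, and its state space is infinite dimensional. Nearest to Theorem 5.2 is the work of Chen, Li, and Lu (2021), who used random coordinates and step sizes to escape saddles from a fixed start. They assumed finite dimension, nondegenerate saddles, and a condition on the unstable subspaces. None of these is needed below.

Some of our tools are standard. Proposition 5.1 is known (see Bickel et al. 1993, Appendix A.4; Bauschke, Borwein, and Lewis 1997). Section 5.2 combines sufficient progress with a Łojasiewicz-type inequality, a pattern found in Attouch, Bolte, and Svaiter (2013). Lemma A.1 adapts the sequence-space proof of the stable manifold theorem (Irwin 1970). Like Lee et al. (2019), we detect instability through the quadratic part of the criterion.

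## 2. THE ALGORITHM

Write $\nu(u)=u/\|u\|$, and let $\varepsilon_0,\varepsilon_1,\ldots$ be nonnegative damping constants.

**Single-Loop ACE**

> Choose $\theta=\theta_0$ with $\|\theta_0\|=1$, and put $\phi_1=\cdots=\phi_p=0$.
>
> For $n=0,1,2,\ldots$:
>
> 1. For $j=1,\ldots,p$ in turn, replace $\phi_j$ by $E[\theta-\sum_{i\ne j}\phi_i\mid X_j]$.
> 2. Replace $\theta$ by $\nu\big(E[\sum_j\phi_j\mid Y]+\varepsilon_n\theta\big)$.

The algorithm of BF is the *undamped* case $\varepsilon_n\equiv0$. With $T=(I-P_p)\cdots(I-P_1)$, the iterates satisfy $\psi_0=0$ and

$$\psi_{n+1}=T\psi_n+(I-T)\theta_n,\qquad \theta_{n+1}=\nu(P_Y\psi_{n+1}+\varepsilon_n\theta_n).\tag{2.1}$$

The double loop is the power method for $U$, so it never loses a component in $\mathcal E$. The recursion (2.1) is not a power method. The normalizing constant changes the relative weights of $\psi_n$ and $\theta_n$, and $T$ mixes the eigenspaces of $U$.

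## 3. EXAMPLES

Let $Y$ be uniform on $\{-1,0,1\}$ and $\theta_0=Y/\|Y\|$. Let $\zeta$ be the standardized version of $Y^2$. The functions

$$s=(7\theta_0+4\sqrt2\,\zeta)/9,\qquad d=(-4\sqrt2\,\theta_0+7\zeta)/9$$

are orthonormal and bounded by $\sqrt2$. For $0<\sigma<1/5$ and $x_1,x_2=\pm1$, give the cell $(y,x_1,x_2)$ the probability

$$\frac1{12}\Big[1+\frac45x_1x_2+\sigma s(y)(x_1+x_2)+\frac{\sigma}{\sqrt8}\,d(y)(x_1-x_2)\Big].$$

Then $P_Xs=(5\sigma/9)(X_1+X_2)$ and $P_Xd=(5\sigma/\sqrt8)(X_1-X_2)$. Hence

$$Us=(10\sigma^2/9)\,s,\qquad Ud=(5\sigma^2/4)\,d.$$

The optimal response transformations are $\pm d$. Since $(\theta_0,d)\neq0$, the double loop finds one of them.

The covariances of $\theta_0$ with $X_1$ and $X_2$ are $5\sigma/9$ and $\sigma$. The first sweep therefore gives

$$\phi_1=\frac{5\sigma}9X_1,\qquad \phi_2=\Big(\sigma-\frac45\cdot\frac{5\sigma}9\Big)X_2=\frac{5\sigma}9X_2 .$$

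Thus $\psi_1=P_Xs$ and $\theta_1=s$. The undamped single loop stops after one step, at a transformation that is not optimal.

Next, start the same table from $s$. The double loop never moves. One sweep, however, gives $\psi_1=\sigma X_1+\sigma X_2/5$, and $(P_Y\psi_1,d)\ne0$. By Theorem 5.2, the randomly damped single loop reaches the optimum with probability one.

For an example without compactness, take a distribution with compact operators in which $Y$ and $X_1$ have the same continuous marginal. With probability $t>0$, replace $Y$ by $X_1$. Then $U$ is $t^2I$ plus a compact operator, so the assumptions of BF fail. Theorems 5.1 and 5.2 apply whenever the first sweep explains more than a fraction $t^2$ of the variance.

## 4. DISCUSSION

The inner loop of ACE can be dropped without losing the guarantee of optimality. It is enough to draw $\varepsilon_n$ uniformly from $[0,10^{-6}2^{-n}]$, for instance. This requires no further conditional expectations. The first example shows that without damping some exceptional cases must be allowed, and Theorem 5.3 shows that they are rare among continuous distributions.

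The results have three limits. First, for the undamped algorithm we prove success from almost every $\theta_0$ for generic distributions. Whether this holds for every distribution remains open. Second, the rate in Theorem 5.1 takes effect once $e^2$ is near its limit, and we do not bound the time spent near other fixed points. Third, the proofs use orthogonal projections. Theorems 5.1 and 5.2 cover finite data sets with categorical variables or histogram smooths, but not general smoothers.

## 5. THE SINGLE LOOP IN FUNCTION SPACE

### 5.1 Introduction

Let $\lambda_\infty$ be the largest accumulation point of the spectrum $\mathrm{sp}(U)$, or $0$ if there is none. We use two conditions.

**Condition A.** The sum $H_1+\cdots+H_p$ is closed.

**Condition B.** The start satisfies $\|\theta_0\|=1$ and $1-\|T\theta_0\|^2>\lambda_\infty$.

The operator $T$ maps $H_X$ into itself and is the identity on $H_X^\perp$. So Condition B gives $\bar\lambda\ge\|P_X\theta_0\|^2>\lambda_\infty$. Points of the spectrum above $\lambda_\infty$ are isolated, and hence are eigenvalues, possibly of infinite multiplicity. In particular, optimal transformations exist.

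**Proposition 5.1.** (a) Under Condition A, the norm $\tau$ of $T$ on $H_X$ is less than $1$. (b) If the conditional expectation operators between distinct variables are compact, then Condition A holds, $\lambda_\infty=0$, and Condition B holds for every unit $\theta_0$ with $P_X\theta_0\ne0$.

*Proof.* (a) By the open mapping theorem there is a $K$ such that each $\psi\in H_X$ equals some $\sum\phi_j$ with $\sum\|\phi_j\|^2\le K\|\psi\|^2$. From $\|\psi\|^2=\sum(P_j\psi,\phi_j)$ we get $\|\psi\|^2\le K\sum\|P_j\psi\|^2$. Let $d_j=P_j(I-P_{j-1})\cdots(I-P_1)\psi$. Then

$$\sum_j\|d_j\|^2=\|\psi\|^2-\|T\psi\|^2,\qquad P_j\psi=P_j(d_1+\cdots+d_j).$$

Therefore $1-\tau^2\ge1/(Kp^2)$.

(b) Let $S$ be the summation map on $\bigoplus H_j$. Since $S^*S$ is the identity plus a compact operator, $S$ has closed range and a bounded right inverse on $H_X$. Since $P_YS$ is compact, so is $U$. Finally, $1-\|T\theta_0\|^2\ge(1-\tau^2)\|P_X\theta_0\|^2$. ∎

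For a state $x=(\theta,\psi)$ with $\|\theta\|=1$ and $\psi\in H_X$, put $\beta=\psi-P_X\theta$. The explained variance is

$$g(x)=1-\|\theta-\psi\|^2=(U\theta,\theta)-\|\beta\|^2.\tag{5.1}$$

Let $\mathcal S$ be the set of states with $g>\lambda_\infty$. Let $F_\varepsilon$ denote one step of (2.1), where $\varepsilon=\infty$ means that $\theta$ is left unchanged. Along a run, write $x_n=(\theta_n,\psi_n)$ and $g_n=g(x_n)$.

### 5.2 Convergence

**Theorem 5.1.** Assume Conditions A and B, and let the $\varepsilon_n$ be any numbers in $[0,1]$. Then $\theta_n$ and each of the $p$ predictor transformations converge geometrically in norm. The limits satisfy $U\theta=\lambda\theta$ and $\sum\phi_j=P_X\theta$, where $\lambda=\lim g_n$ is isolated in $\mathrm{sp}(U)$. Let $\Delta\in(0,1]$ be at most the distance from $\lambda$ to the rest of the spectrum. Once $\lambda-g_n\le\Delta/2$,

$$\lambda-g_{n+1}\le\big[1-(1-\tau^2)\Delta/36\big](\lambda-g_n).\tag{5.2}$$

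The proof rests on a lower bound for the progress made in one step.

**Proposition 5.2.** For $0\le\varepsilon\le\infty$, the map $F_\varepsilon$ is defined on $\mathcal S$ and does not decrease $g$. If $\varepsilon\le1$ and $\kappa=(1-\tau^2)/9$, then

$$g(F_\varepsilon x)-g(x)\ge\kappa\big(\|U\theta-g(x)\theta\|^2+\|\beta\|^2\big).\tag{5.3}$$

*Proof.* Write $F_\varepsilon x=(\theta',\psi')$. We have $\psi'=P_X\theta+T\beta$, so the sweep raises $g$ by $\|\beta\|^2-\|T\beta\|^2$. For finite $\varepsilon$, let $r=\|P_Y\psi'+\varepsilon\theta\|$. Then

$$r\ge(\theta,\psi')+\varepsilon\ge g(\theta,\psi')/2+\varepsilon>0.$$

The update of $\theta$ raises $g$ by $2(\theta'-\theta,\,r\theta'-\varepsilon\theta)$. Altogether,

$$g(F_\varepsilon x)-g(x)=\|\beta\|^2-\|T\beta\|^2+(r+\varepsilon)\|\theta'-\theta\|^2.\tag{5.4}$$

Next, $U\theta=r\theta'-\varepsilon\theta-P_YT\beta$, so $U\theta$ is within $r\|\theta'-\theta\|+\|\beta\|$ of a multiple of $\theta$. The nearest multiple is $(U\theta,\theta)\theta$. By (5.1) and $\|\beta\|\le1$,

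$$\|U\theta-g(x)\theta\|\le r\|\theta'-\theta\|+2\|\beta\|.$$

If $\varepsilon\le1$, then $r\le3$, because $\|\psi'\|\le2$. The bracket in (5.3) is then at most $6r\|\theta'-\theta\|^2+9\|\beta\|^2$. Comparison with (5.4) gives (5.3). ∎

The lower bound on $r$ also shows that $F_\varepsilon(x)$ is continuous on $\mathcal S\times[0,\infty]$ and jointly analytic for finite $\varepsilon$. The same calculation applies to the first step, because $g(\theta_0,\psi_1)=1-\|T\theta_0\|^2$. Thus $x_1\in\mathcal S$.

*Proof of Theorem 5.1.* The $g_n$ increase to some $\lambda>\lambda_\infty$. By (5.3), $(U-\lambda)\theta_n\to0$ and $\beta_n\to0$. Hence $\lambda$ belongs to $\mathrm{sp}(U)$ and is isolated there.

Put $\delta=\Delta/2$, and take any $x\in\mathcal S$ for which $g=g(x)$ satisfies $|g-\lambda|\le\delta$. Every spectral point $t\ne\lambda$ has $|t-g|\ge\delta$, so

$$|t-\lambda|\le2|t-g|\le(2/\delta)(t-g)^2.$$

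By the spectral theorem and (5.1), $|\lambda-g|$ is at most $2/\delta$ times the bracket in (5.3). This proves (5.2). The bound $|t-g|\ge\delta$ also gives, for $\varepsilon\le1$,

$$g(F_\varepsilon x)-g(x)\ge\kappa\delta^2\big(\mathrm{dist}(\theta,\mathcal E_\lambda)^2+\|\beta\|^2\big),\tag{5.5}$$

which is used below.

By (5.4) and $\|\psi'-\psi\|\le2\|\beta\|$, the squared length of a step is at most a constant times the increase in $g$. Let $\rho_0^2$ be the factor in (5.2). If $\lambda-g_k\le\delta$, then

$$\|x_{n+1}-x_n\|\le C(\lambda-g_k)^{1/2}\rho_0^{\,n-k},\qquad n\ge k,\tag{5.6}$$

where $C$ depends only on $\tau$ and a positive lower bound for $g_k$. So $x_n$ converges geometrically.

In one sweep, the squared changes of the individual $\phi_j$ add up to $\|\theta_n-\psi_n\|^2-\|T(\theta_n-\psi_n)\|^2$, which is at most $g_{n+1}-g_n$. Each $\phi_j$ therefore converges geometrically too. ∎

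### 5.3 Runs With a Given Limit

The preceding proof applies to a run from any $x\in\mathcal S$. For a fixed damping sequence in $[0,1]$, let $\Lambda(x)=\lim g_n$. As an increasing limit of continuous functions, $\Lambda$ is lower semicontinuous.

**Proposition 5.3.** Near each of its points, the set $\{x\in\mathcal S:\Lambda(x)=\lambda\}$ is the zero set of an analytic map into a Hilbert space.

*Proof.* Let the run from the given point converge to $z=(\theta_*,P_X\theta_*)$. Introduce coordinates $(v,w)$ near $z$ by

$$\theta=\nu(\theta_*+v+\alpha),\qquad v\in\mathcal E_\lambda,\quad v\perp\theta_*,\quad\alpha\perp\mathcal E_\lambda,\qquad w=(\alpha,\beta).$$

States with $w=0$ are fixed by every $F_\varepsilon$. Thus

$$F_\varepsilon(v,w)=(v+A_\varepsilon(v,w),\,B_\varepsilon(v,w)),$$

where $A_\varepsilon$ and $B_\varepsilon$ vanish when $w=0$.

These maps are built from bounded linear maps, square roots of quantities near $1$, and division by $(P_Y\psi'+\varepsilon\theta,\theta_*)$, which is near $\lambda+\varepsilon$. They therefore extend holomorphically to a complex ball, with radius and bound independent of $\varepsilon\in[0,1]$.

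By (5.1), the quadratic part of $g-\lambda$ is

$$q(w)=((U-\lambda)\alpha,\alpha)-\|\beta\|^2.$$

Let $J_\varepsilon=D_wB_\varepsilon(0,0)$. Apply (5.5) at $(0,tw)$, divide by $t^2$, and let $t\to0$. This gives

$$q(J_\varepsilon w)-q(w)\ge\kappa\delta^2\|w\|^2.\tag{5.7}$$

So Lemma A.1 applies, with a weight $\rho>\rho_0$ and with radii that do not depend on the damping sequence.

Suppose that $x$ is close to $z$ and $\Lambda(x)=\lambda$. By (5.6), its orbit stays near $z$ and approaches a point with $w=0$ at rate $\rho_0$. Its norm in the sense of Lemma A.1 tends to zero as $x\to z$, so the map $h$ of that lemma vanishes at $x$. Conversely, $h(x)=0$ implies $w_n\to0$, and hence $\Lambda(x)=\lambda$.

This proves the assertion on a neighborhood of $z$ that is the same for all damping sequences. The run from the given point enters this neighborhood at some time $k$. Compose the map $h$ for $(\varepsilon_k,\varepsilon_{k+1},\ldots)$ with the first $k$ steps. ∎

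### 5.4 Characterization of the Limit Under Random Damping

Define $K_m=P_Y(I-T^m)$ on $H_Y$ for $m\ge1$. Let $R$ be the smallest closed subspace that contains $\theta_0$ and is invariant under every $K_m$. Since $\|K_m-U\|\le\tau^m$, it is also invariant under $U$. Let $\lambda_R$ be the norm of $U$ on $R$.

**Theorem 5.2.** Assume Conditions A and B. Let the $\varepsilon_n$ be independent, with arbitrary atomless distributions on $[0,1]$. Then $\lim g_n=\lambda_R$ almost surely. Consequently, the limit is almost surely optimal if $R\not\perp\mathcal E$, and in particular if $\theta_0\not\perp\mathcal E$. If $R\perp\mathcal E$, no damping sequence gives an optimal limit.

We first identify $R$ with the directions that the algorithm can reach.

**Proposition 5.4.** $R$ is the closed span of all the $\theta_n$, $n\ge0$, obtainable with damping constants in $[0,\infty]$.

*Proof.* With $\theta_{-1}=0$, recursion (2.1) gives

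$$P_Y\psi_n=\sum_{i<n}K_{n-i}(\theta_i-\theta_{i-1}).\tag{5.8}$$

Thus every $\theta_n$ lies in $R$.

For the converse, let $W_k$ be the span of the vectors obtained by applying at most $k$ of the $K_m$ to $\theta_0$. Given $m_1,\ldots,m_k$, use $\varepsilon=0$ after the sweeps numbered $m_1,\ m_1+m_2,\ldots$ and $\varepsilon=\infty$ after all others. By (5.8) and induction, $\theta_{m_1+\cdots+m_k}$ is a positive multiple of $K_{m_k}\cdots K_{m_1}\theta_0$ plus an element of $W_{k-1}$. A second induction puts each $W_k$ in the span of the obtainable vectors. ∎

*Proof of Theorem 5.2.* The limit of $g_n$ has only countably many possible values. Let $\lambda$ be one that has positive probability. Since the limit of $\theta_n$ lies in $R$, we have $\lambda\le\lambda_R$. Let $Q$ be the spectral projection of $U$ for $(\lambda,\infty)$. It remains to prove that $QR=\{0\}$.

*Step 1: from small damping to arbitrary damping.* By Proposition 5.3, Lemma A.2 applies to the set of sequences in $(0,1)$ that give the limit $\lambda$. Almost every sequence in this set therefore has the following property: for each $k$, all sufficiently small changes of its first $k$ terms leave the limit equal to $\lambda$. Fix such a sequence. Choose $N\ge1$ so that $[g_N,\lambda)$ contains no point of $\mathrm{sp}(U)$.

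For $k>N$, let $(\varepsilon_N,\ldots,\varepsilon_{k-1})$ range over all of $(0,\infty)^{k-N}$, with the other terms held fixed. The resulting limit is a spectral point no smaller than $g_N$, so it is at least $\lambda$. By lower semicontinuity, the set $Z$ on which it equals $\lambda$ is relatively closed.

The interior of $Z$ is nonempty. It is also relatively closed. Indeed, a limit of interior points lies in $Z$. In a ball about that limit, $Z$ is the zero set of an analytic map by Proposition 5.3. This map vanishes on an open subset of the ball, and hence on all of it. By connectedness, $Z=(0,\infty)^{k-N}$.

It follows that $g\le\lambda$ at every state reachable from $x_N$ with positive damping constants.

*Step 2: comparison with the power method.* Let $\mathcal C$ be the closure of these reachable states. On it, $g_N\le g\le\lambda$. By continuity it is invariant under $F_0$ and $F_\infty$. If $(\theta,\psi)\in\mathcal C$, then

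$$F_\infty^m(\theta,\psi)\to(\theta,P_X\theta),\qquad F_0(\theta,P_X\theta)=(\nu(U\theta),P_X\theta).$$

Repeating this shows that the Rayleigh quotient of $U$ at $U^l\theta$ is at most $\lambda$ for every $l$. These quotients converge to the top of the support of the spectral measure of $\theta$. Hence $Q\theta=0$. In particular, $Q\theta_n=0$ for all $n\ge N$ along the fixed run.

*Step 3: return to the start.* By Steps 1 and 2, there is a nonrandom $N$ such that, with positive probability, $Q\theta_n=0$ for all $n\ge N$. Each $Q\theta_n$ is an analytic function of $(\varepsilon_0,\ldots,\varepsilon_{n-1})\in(0,\infty)^n$. By Lemma A.2(a), it vanishes identically when $n\ge N$. By continuity it vanishes on $[0,\infty]^n$. Setting the last constants equal to $\infty$ covers $n<N$ as well. Proposition 5.4 now gives $QR=\{0\}$.

Finally, $R$ reduces $U$, so $R\not\perp\mathcal E$ implies $\lambda_R=\bar\lambda$. If $R\perp\mathcal E$, the limit of $\theta_n$ is orthogonal to $\mathcal E$. ∎

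### 5.5 The Undamped Algorithm

Now let $\varepsilon_n\equiv0$. The two versions of ACE coincide when $p=1$, so take $p\ge2$. Fix the marginal distributions, and suppose that those of $Y$ and of two predictors have no atoms. Call these predictors $X_1$ and $X_2$; we use only that the first is updated before the second.

Let $\mu$ be the product of the marginals. Let $\mathcal D$ be the set of densities $f\in L^2(\mu)$ that have the given marginals. It is a complete metric space under the $L^2(\mu)$ distance. The spaces $H_Y$ and $H_j$ do not depend on $f$. The conditional expectation operators between them are Hilbert–Schmidt and depend continuously on $f$. Call $(f,\theta_0)$ *successful* if the undamped algorithm converges to an optimal transformation.

**Theorem 5.3.** (a) For every unit $\theta_0\in H_Y$, the pair $(f,\theta_0)$ is successful for all $f$ in an open dense subset of $\mathcal D$.

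(b) For every $f$ in a dense $G_\delta$ subset of $\mathcal D$, the successful starts form an open dense subset of the unit sphere. For these $f$, the random start $\theta_0=\nu(\sum\xi_iu_i)$ succeeds with probability one. Here $\{u_i\}$ is any orthonormal basis of $H_Y$, and the $\xi_i$ are any independent atomless variables with $\sum\xi_i^2<\infty$ almost surely.

Part (b) includes every nondegenerate Gaussian start.

With $S$ the summation map, put $G=S^*S$ and $\Gamma=P_YS$. Fix $\theta_0$, and let $\mathcal D_0$ be the open set on which $G$ is invertible and $\Gamma^*\theta_0\ne0$. On $\mathcal D_0$, the compact operator $U=\Gamma G^{-1}\Gamma^*$ is norm continuous in $f$, and $\Lambda(f)=\lim g_n$ is positive and lower semicontinuous.

Let $N(f)$ count, with multiplicity, the eigenvalues of $U$ that are at least $\Lambda(f)$. Choose $t<\Lambda(f)$ so that $t>0$ and $[t,\Lambda(f))$ contains no eigenvalue. For $f'$ near $f$, we have $\Lambda(f')>t$, and exactly $N(f)$ eigenvalues exceed $t$. Thus

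$$N(f')\le N(f)\quad\text{for all }f'\text{ near }f.\tag{5.9}$$

Call $f\in\mathcal D_0$ *regular* if it has three properties:

1. It is positive and constant on the cells of a product of finite partitions.
2. The start $\theta_0$ is not a step function for the partition of $Y$.
3. The positive eigenvalues of $U$ are simple.

**Proposition 5.5.** Regular densities are dense in $\mathcal D$.

*Proof.* Averaging over product cells preserves the marginals, and it approximates $f$ when the partitions are fine enough. Take them so fine that the cell averages of $\theta_0$ are not all zero and $X_1$ has at least two cells. If $\theta_0$ is a step function, transfer a small set between two cells on which its values differ.

Mixing with a little of the constant density makes $f$ positive, and then $G\ge(\min f)I$. Now add small products of a mean-zero step function of $y$ and a mean-zero step function of one $x_j$. This preserves $G$ and the marginals, and it changes $\Gamma$ by an arbitrary small operator between the step-function spaces. Almost every such change makes $\Gamma^*\theta_0\ne0$ and makes the positive singular values of $\Gamma G^{-1/2}$ distinct. ∎

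**Proposition 5.6.** If $f$ is regular and $\Lambda(f)<\bar\lambda$, then every neighborhood of $f$ contains an $f'\in\mathcal D_0$ with $N(f')<N(f)$.

The idea is to add a chain of weak correlations that stores part of $\theta_0$ and returns it at a chosen later time.

*Proof.* Put $\lambda=\Lambda(f)$, and let the run converge to $z=(\theta_*,P_X\theta_*)$. Use the coordinates of Proposition 5.3. There is no $v$, since $\lambda$ is simple. For $n\ge1$, both $\theta_n$ and $\psi_n$ are step functions. Let $\Pi_n$ be the projection onto $\theta_n^\perp$. The linearization of (2.1) along the run is

$$\dot\psi_{n+1}=T\dot\psi_n+(I-T)\dot\theta_n,\qquad \dot\theta_{n+1}=\frac{\Pi_{n+1}P_Y\dot\psi_{n+1}}{\|P_Y\psi_{n+1}\|}.\tag{5.10}$$

*Step 1: an unstable impulse.* We claim that there are $D\ge2$ and a step function $a\in H_Y$, orthogonal to $\theta_*$, such that the solution of (5.10) started at time $D$ from $(\Pi_Da,0)$ does not tend to zero.

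Suppose otherwise. Let $Z_n$ be the linear space of step-function pairs $(\dot\theta,\dot\psi)$, with $\dot\theta\perp\theta_n$, whose solution from time $n$ tends to zero. For large $n$ we have $(\theta_n,\theta_*)\ne0$, so $\Pi_n$ maps the step functions orthogonal to $\theta_*$ onto those orthogonal to $\theta_n$. Then $Z_n$ contains all pairs $(\dot\theta,0)$, and membership in $Z_n$ depends only on $\dot\psi$.

Let $\bar\theta$ be a unit vector of $\mathcal E$; it is a step function orthogonal to $\theta_*$. Starting from zero at a large time, define

$$\gamma_{n+1}=T\gamma_n+(I-T)\Pi_n\bar\theta.$$

By induction, $(\Pi_n\bar\theta,\gamma_n)\in Z_n$. Since $\tau<1$, these pairs tend to $(\bar\theta,P_X\bar\theta)$. In our coordinates this is the tangent vector $w=(\bar\theta,0)$, for which $q(w)=\bar\lambda-\lambda>0$.

In the same coordinates, the linear maps (5.10) converge in norm to $J_0$. By (5.7), they eventually do not decrease $q$. A solution with $q>0$ at a large time therefore cannot tend to zero. This contradiction proves the claim.

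*Step 2: the perturbation.* Since $\theta_0$ is not a step function, there is a bounded $b\in H_Y$ with zero cell averages and $(\theta_0,b)\ne0$. Let $m=2D-1$. Choose bounded orthonormal functions $\chi_1,\ldots,\chi_m$ with zero cell averages, taking $\chi_i\in H_1$ for odd $i$ and $\chi_i\in H_2$ for even $i$. For small $\eta\in\mathbb R^{m+1}$, set

$$f_\eta=f+\eta_0b\chi_1+\sum_{i=1}^{m-1}\eta_i\chi_i\chi_{i+1}+\eta_m\chi_ma.$$

Each added term is a product of mean-zero functions of two different variables. It preserves the marginals and changes only the covariances between functions of those two variables. In particular, $f_\eta\in\mathcal D_0$.

Under $f_\eta$, the span of the $\chi_i$ is orthogonal to the remaining part of each $H_j$. Thus $U_\eta-U$ is a small self-adjoint operator with range in the span of $a$ and $b$. Both are orthogonal to $\theta_*$. Consequently $z$ remains a fixed point, $\lambda$ remains a simple and uniformly isolated eigenvalue, and exactly $N(f)$ eigenvalues are at least $\lambda$.

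Suppose that the proposition fails. By (5.9), $N(f_\eta)=N(f)$ for all small $\eta$, so $\Lambda(f_\eta)=\lambda$. Keep the coordinate $w$ defined from $f$, and apply Lemma A.1 with $\eta$ in the role of $v$ and with $A_n=0$. The iteration is analytic in $(\eta,w)$, it fixes $w=0$, and its derivative in $w$ at the origin is $J_0$.

The operators $G_\eta$ and their inverses are uniformly bounded. Hence the norms on $H_X$ are uniformly equivalent, and $\tau$ is uniformly less than $1$ by the proof of Proposition 5.1. So (5.6) holds uniformly in $\eta$. For a fixed large $k$ and all small $\eta$, the orbit from time $k$ therefore has small norm and equals $\Psi(\eta,w_k(\eta))$.

This expression is analytic in $\eta$, with values in the weighted sequence space. It follows that $\theta_n(\eta)\to\theta_*$ uniformly on a complex neighborhood of $\eta=0$. Let $\dot\theta_n$ be the coefficient of $\pi=\eta_0\eta_1\cdots\eta_m$ in the Taylor series of $\theta_n(\eta)$. By Cauchy's formula,

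$$\dot\theta_n\to0.\tag{5.11}$$

*Step 3: computing the coefficient.* Write $\psi_n(\eta)=\psi_n^\circ(\eta)+\sum_ic_{i,n}\chi_i$, where $\psi_n^\circ$ is a sum of step functions. With $T$ and $P_Y$ still those of $f$,

$$\psi^\circ_{n+1}(\eta)=T\psi_n^\circ(\eta)+(I-T)\theta_n(\eta),$$

$$\theta_n(\eta)=\nu\big(P_Y\psi_n^\circ(\eta)+\eta_0c_{1,n}b+\eta_mc_{m,n}a\big),\qquad n\ge1.$$

The $c_i$ start at zero. To describe a sweep, put $c_0=-(\theta,b)$ and $c_{m+1}=-(\theta,a)$. The sweep replaces $c_i$ by $-\eta_{i-1}c_{i-1}-\eta_ic_{i+1}$ for $1\le i\le m$, first for odd $i$ and then for even $i$.

Unroll this rule. The term $\eta_0c_{1,n}b+\eta_mc_{m,n}a$ becomes a sum over walks on $\{0,1,\ldots,m+1\}$ that begin and end at endpoints. A walk receives a factor $\eta_i$ each time it crosses the edge between $i$ and $i+1$.

Work modulo the ideal generated by $\eta_0^2,\ldots,\eta_m^2$. Only the two direct walks between the endpoints survive, and each takes $D$ sweeps. The term is therefore $0$ for $n<D$, and for $n\ge D$ it is

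$$\pi\big[(\theta_{n-D},b)\,a+(\theta_{n-D},a)\,b\big].$$

By induction, $\theta_n(\eta)\equiv\theta_n+\pi\dot\theta_n$ and $\psi_n^\circ(\eta)\equiv\psi_n+\pi\dot\psi_n$. The coefficients start at zero and obey (5.10), with the bracket above added to $P_Y\dot\psi_n$ for $n\ge D$.

We have $(I-T)b=0$, and $b\perp\theta_n$ for $n\ge1$. So the second term in the bracket has no effect on the step-function part of $(\dot\theta_n,\dot\psi_n)$. The first term is nonzero only at $n=D$. The step-function part is thus the solution found in Step 1, multiplied by $(\theta_0,b)/\|P_Y\psi_D\|\ne0$. It does not tend to zero. But (5.11), the first equation in (5.10), and $\tau<1$ imply that it does. ∎

*Proof of Theorem 5.3.* (a) The set $\{N=1\}$ is open by (5.9), and its members are successful. Let $O\subset\mathcal D$ be nonempty and open. By Proposition 5.5, it meets $\mathcal D_0$. By (5.9), the minimizers of $N$ on $O\cap\mathcal D_0$ form an open set, which contains a regular $f$. Proposition 5.6 forces $\Lambda(f)=\bar\lambda$, and regularity gives $N(f)=1$.

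(b) Intersect the sets from (a) over a countable dense set of starts. By Baire's theorem the result is a dense $G_\delta$. For $f$ in this set, the successful starts are dense. They form an open set because $\Lambda$ is lower semicontinuous and $\bar\lambda$ is isolated.

For the random start, $P_X\theta_0=0$ has probability zero, since $P_Xu_i\ne0$ for some $i$. Suppose that a limit $\lambda<\bar\lambda$ has positive probability. By Proposition 5.3 and Lemma A.2, there is a coefficient sequence giving the limit $\lambda$ such that, for every $k$, small changes of its first $k$ terms preserve that limit.

Take a ball in $\ell^2$ about this sequence on which $\{\Lambda=\lambda\}$ is the zero set of an analytic map. By the identity theorem, the map vanishes at every point of the ball that differs from the center in finitely many terms. By continuity it vanishes on the whole ball. This contradicts the density of the successful starts. ∎

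## APPENDIX: TWO LEMMAS ON ANALYTIC MAPS

### A.1 Rapidly Converging Orbits

Let $V$ and $W$ be real Hilbert spaces, and consider the recursion

$$v_{n+1}=v_n+A_n(v_n,w_n),\qquad w_{n+1}=B_n(v_n,w_n).$$

For $0<\rho<1$, let $\mathcal H$ be the Hilbert space of sequences $u=(v_n,w_n)_{n\ge0}$ with

$$\|u\|_\rho^2=\|v_0\|^2+\sum_n\rho^{-2n}\big(\|v_{n+1}-v_n\|^2+\|w_n\|^2\big)<\infty.$$

**Lemma A.1.** Suppose that $A_n$ and $B_n$ vanish when $w=0$ and extend holomorphically, with bound $M$, to the complex ball of radius $r$ about the origin. Let $J_n=D_wB_n(0,0)$. Suppose that a bounded quadratic form $q$ satisfies

$$q(J_nw)-q(w)\ge c\|w\|^2$$

for all $n$ and $w$, with $c>0$. Then for every $\rho$ close enough to $1$ there are $r_1,r_2>0$ and analytic maps $\Psi$ and $h$, defined on the ball of radius $r_1$ in $V\times W$, with the following property. The orbit of a point $x$ in this ball has $\|\cdot\|_\rho<r_2$ if and only if $h(x)=0$, and it then equals $\Psi(x)\in\mathcal H$. The threshold for $\rho$ depends only on $r,M,q,c$. The radii depend only on these and on $\rho$.

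*Proof.* Define

$$\Phi(u)=\Big((v_0,w_0),\ \big(v_{n+1}-v_n-A_n(v_n,w_n),\ w_{n+1}-B_n(v_n,w_n)\big)_{n\ge0}\Big),$$

and give the second component the $\ell^2$ norm with weights $\rho^{-n}$. A sequence $u$ is the orbit of $x$ exactly when $\Phi(u)=(x,0)$.

We have $\sup_n\|(v_n,w_n)\|\le C\|u\|_\rho$. Cauchy's estimates give $\|A_n\|+\|B_n\|\le C\|w\|$ on the ball of radius $r/2$. Hence $\Phi$ is bounded on a fixed complex ball. Its coordinates are holomorphic, so it is holomorphic there (see Mujica 1986).

We show that $\Phi'=D\Phi(0)$ is bounded below. Put $\tilde w_n=\rho^{-n}w_n$ and $d_n=\tilde w_{n+1}-\rho^{-1}J_n\tilde w_n$. For $\rho$ near $1$, the operators $\rho^{-1}J_n$ satisfy the hypothesis on $q$ with $c/2$ in place of $c$. Thus

$$\frac c2\|\tilde w_n\|^2\le q(\tilde w_{n+1})-q(\tilde w_n)+C\|d_n\|\big(\|\tilde w_n\|+\|d_n\|\big).$$

Sum over $n$, use $\tilde w_n\to0$, and absorb the cross term. This yields

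$$\sum\|\tilde w_n\|^2\le C\Big(\|w_0\|^2+\sum\|d_n\|^2\Big)\le C'\|\Phi'u\|^2.$$

The other components of $\Phi'u$ are $v_0$ and $v_{n+1}-v_n-D_wA_n(0,0)w_n$. They control the rest of $\|u\|_\rho$.

It follows that $L=(\Phi'^*\Phi')^{-1}\Phi'^*$ is a bounded left inverse of $\Phi'$. By Cauchy's estimates, $\|D(L\Phi)-I\|\le1/2$ on a ball of some fixed radius $r_2$. On that ball $L\Phi$ is injective, has an analytic inverse, and covers the ball of radius $r_2/2$. Put $r_1=r_2/(2\|L\|)$ and

$$\Psi(x)=(L\Phi)^{-1}L(x,0),\qquad h(x)=\Phi(\Psi(x))-(x,0).$$

If $\|u\|_\rho<r_2$ and $\Phi(u)=(x,0)$, then $u=\Psi(x)$ and $h(x)=0$. Conversely, $h(x)=0$ says that $\Psi(x)$ is the orbit of $x$. ∎

### A.2 Null Sets

**Lemma A.2.** Let $\xi=(\xi_0,\xi_1,\ldots)$ have independent atomless real coordinates.

(a) Let $h$ be analytic and not identically zero on a connected open subset of $\mathbb R^k$. Then $(\xi_0,\ldots,\xi_{k-1})$ lies in its zero set with probability zero.

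(b) Let $\mathcal A$ be a Borel set of sequences. Suppose that for every $a\in\mathcal A$ and every $k$, the section $\{s\in\mathbb R^k:(s,a_k,a_{k+1},\ldots)\in\mathcal A\}$ is the zero set of an analytic map near $(a_0,\ldots,a_{k-1})$. Then, almost surely on $\{\xi\in\mathcal A\}$, the point $(\xi_0,\ldots,\xi_{k-1})$ is interior to its section for every $k$.

*Proof.* (a) We may take $h$ to be scalar. At each zero, some partial derivative $h'$ of $h$, possibly $h$ itself, has $h'=0$ and $\partial_ih'\ne0$ for some $i$. For given $h'$ and $i$, these points meet each line parallel to the $i$th axis in a countable set. Fubini's theorem gives the result.

(b) Fix $k$ and condition on $\xi_k,\xi_{k+1},\ldots$. The noninterior points of the section are covered by countably many zero sets of the kind in (a), so they have probability zero. The event in question is measurable, because a point of the section is interior exactly when some rational box about it has all its rational points in the section. Integrate, and take the union over $k$. ∎
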